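\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Cor}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\herdisc}{herdisc}

\begin{document}

\title{How irrational can a random utility model be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Caliari and Petri showed that, when all binary and ternary menus are observed, aggregate choices can come from a population in which nobody maximizes a preference exactly when they satisfy certain correlation bounds. The members of that population may be one choice away from rationality. Under the same assumption, we determine to leading order how far from rationality all of them can be. For every individual to have Houtman--Maks index at least $k$, the bounds must hold at level $k$, and it suffices that they hold at level $k+C(k-1)^{3/4}$, where $C$ is an absolute constant. The case $k=1$ is their theorem. The exponent $3/4$ is optimal, even among random utility models. When every menu is observed, the optimal exponent over all stochastic choice functions is $\log_2(2/\sqrt3)\approx0.2075$. For $k=1$ we also give an exact characterization on arbitrary collections of menus, by a linear program of polynomial size.
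\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords}: Stochastic choice, random utility, Houtman--Maks index, discrepancy.}

\noindent{\small\textbf{JEL Classification}: D00, D90, D91.}

\section{Introduction}

Choice probabilities follow a random utility model (RUM) if they are the choice shares of some population of preference maximizers. Other populations can have the same shares. \citet{CP} identify the data that can be generated with no maximizers at all: provided that all binary and ternary menus are observed, they are the data that satisfy a family of linear inequalities, the \emph{correlation bounds}.

This result treats rationality as a yes-or-no property. In fact, the irrational individuals that its proof constructs for a RUM become rational once a single choice is corrected. An analyst who tolerates an occasional slip could therefore keep the usual reading of the data. We ask whether the data also fit a population in which \emph{everyone} is \emph{far} from rational. We measure distance by the index of \citet{HM}, the least number of choices that must be discarded before a preference explains the rest.

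\begin{example}\label{ex:1}
There are four alternatives and every menu is observed. Half of the population has the ranking $P_1:a,b,x,y$ and half has $P_2:b,a,x,y$. The two groups differ only on the menus below.
\begin{center}
\begin{tabular}{c|cc|cc}
\hline\hline
Menu & $c_{P_1}$ & $c_{P_2}$ & $c_1$ & $c_2$\\ \hline
$ab$ & $a$ & $b$ & $a$ & $b$\\
$abx$ & $a$ & $b$ & $b$ & $a$\\
$aby$ & $a$ & $b$ & $b$ & $a$\\
$abxy$ & $a$ & $b$ & $a$ & $b$\\
\hline\hline
\end{tabular}
\end{center}
Let $c_1$ and $c_2$ agree with both groups elsewhere. An even mixture of $c_1$ and $c_2$ reproduces the data. Any preference ranks one of $a,b$ below the other and never selects it from these menus, so $c_1$ and $c_2$ have index at least two. No population with these shares has index three throughout, since its members depart from $P_1$ twice on average. With $N$ alternatives, the same reasoning replaces two by $2^{N-3}$.
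\end{example}

The example suggests a rule: the index that can be guaranteed for everyone is the average number of departures from the best-fitting preference. The rule is not exact, because each individual must be kept away from all preferences at once while the shares are matched exactly.

Our main result, Theorem \ref{thm:main}, shows that the rule is right to leading order whenever all binary and ternary menus are observed. A population with index at least $k$ throughout requires the correlation bounds at level $k$, and exists if they hold at level $k+C(k-1)^{3/4}$. The constant $C$ does not depend on the alternatives, the menus or the data. At $k=1$ the two conditions coincide and give the theorem of Caliari and Petri. If every menu is observed, the exponent $3/4$ falls to $\log_2(2/\sqrt3)$, at the cost of a logarithmic factor. Theorem \ref{thm:sharp} shows that neither exponent can be lowered. The examples for the first exponent are RUMs; those for the second are general stochastic choice functions.

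The consequences for RUMs are strong. Suppose that every menu of $N$ alternatives is observed and that the data follow a Logit model with bounded utility ratios. Then they also come from a population in which no individual agrees with any preference on more than a fraction $O(1/N)$ of the menus.

Finally, for $k=1$ we drop all assumptions on the menus. Theorem \ref{thm:any} computes the largest possible share of irrational individuals by a linear program of polynomial size, and gives an explicit formula when all binary menus are observed.

\subsection{Related Literature}

The closest work is \citet{CP}, whose Theorems 3.4 and 4.3 we generalize. They also treat the share of irrational individuals and, in their Appendix D, a class of ``rich'' collections of menus. The observation that irrational individuals can look rational in the aggregate goes back to \citet{Becker}. In demand analysis, \citet{HS} bound the share of consumers who violate the weak axiom, and \citet{IR} show that stochastic rationalizability is compatible with many irrational consumers. These papers count irrational individuals, whereas we ask how irrational each of them can be. \citet{AB} and \citet{OT} grade the rationality of the observed behavior itself, rather than that of a population hidden behind it.

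Our tools come from discrepancy theory. Rounding one binary digit at a time is due to \citet{BS} and \citet{LSV}, and \citet{Doerr} developed a version that preserves means and cardinality constraints. The number $2/\sqrt3$ was found by \citet{MNT} for the discrepancy of subcubes, and we use both their lower bound and their way of applying the theorem of \citet{Ban}. One step in our lower bound for RUMs is in the spirit of \citet{ES} and of work on rankings that beat a random ranking \citep{MMZ}. What we add is the reduction of the choice problem to these tools, with errors independent of the number of alternatives, and the choice data showing that the resulting exponents are optimal.

Bounding the probability of an event from marginals by linear programming is classical \citep{Hailperin,Zemel}, and the duality step in Theorem \ref{thm:any} is an instance of it. Convex hulls of polytope vertices with some vertices removed are studied by \citet{AADK}. Our explicit formula uses a localization step similar to that of \citet{ACGL}.

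\section{Preliminaries}

Let $X$ be a set of $N\ge2$ alternatives. The \emph{domain} $\A$ is a collection of $K\ge1$ menus, each a subset of $X$ with at least two elements. It is \emph{standard} if $N\ge3$ and it contains all binary and ternary menus; this is the assumption of \citet{CP}. A standard domain is \emph{full} if it contains every menu.

A \emph{stochastic choice function} $\rho$ specifies a probability distribution $\rho(\cdot,A)$ on each $A\in\A$. A \emph{choice function} $c$ specifies an element $c(A)\in A$, and we regard it as a degenerate stochastic choice function. A \emph{preference} $P$ is a strict linear order on $X$, and $c_P(A)$ is the $P$-best element of $A$. Choice functions of the form $c_P$ are \emph{rational}, and all others are \emph{irrational}. Define
\[
d(P,\rho)=\sum_{A\in\A}\big[1-\rho(c_P(A),A)\big],\qquad \delta(\rho)=\min_P d(P,\rho).
\]
For a choice function, $d(P,c)$ counts the menus on which $c$ departs from $c_P$. Thus $h(c)=\min_Pd(P,c)$ is its Houtman--Maks index, and $h(c)\ge1$ exactly when $c$ is irrational.

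\subsection{Representations}

A \emph{representation} of $\rho$ is a probability distribution $\mu$ on choice functions with $\rho=\sum_c\mu(c)\,c$. We call the choice functions in its support its \emph{members}. Every $\rho$ has a representation, obtained by choosing independently across menus. We say that $\rho$ is a RUM if it has a representation with only rational members. Following Caliari and Petri, it is a \emph{random non-utility model} (RNUM) if it has one with only irrational members.

\begin{definition}
Let $k\ge0$ be an integer. We call $\rho$ an \emph{RNUM of depth $k$} if it has a representation all of whose members satisfy $h(c)\ge k$. The largest such $k$ is denoted $\HH(\rho)$.
\end{definition}

An RNUM is thus the same thing as an RNUM of depth one.

\section{Deep random non-utility models}

Let the domain be standard. Write $\A(P)$ for $\A$ without the menu formed by the two worst alternatives of $P$. Caliari and Petri measure the correlation of $\rho$ with $P$ by
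\[
\Cor^\rho_P=\sum_{A\in\A(P)}\rho(c_P(A),A).
\]

\begin{definition}
We say that $\rho$ satisfies the \emph{correlation bounds at level $t$} if $\Cor_P^\rho\le K-1-t$ for every preference $P$. The highest such level is
\[
\D(\rho)=K-1-\max_P\Cor^\rho_P .
\]
\end{definition}

Level one gives the original bounds. Caliari and Petri show that levels below one govern the share of irrational individuals. Levels above one turn out to govern their distance from rationality.

\begin{lemma}\label{lem:basic}
On a standard domain, $\D(\rho)\le\delta(\rho)\le\D(\rho)+\frac12$ for every $\rho$, and $\D(c)=h(c)$ for every choice function $c$. Every representation $\mu$ of $\rho$ satisfies $\sum_c\mu(c)h(c)\le\D(\rho)$.
\end{lemma}

\begin{proof}
The number $K-1-\Cor^\rho_P$ is the sum defining $d(P,\rho)$ without the term for the worst pair. Exchanging the two worst alternatives changes $c_P$ on that pair only. The two possible values of the omitted term add up to one, so the smaller is at most $\frac12$, and it is zero for a choice function. This proves the first sentence. For the second, average $h(c)\le K-1-\Cor^c_P$ over $\mu$ and minimize over $P$.
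\end{proof}

Throughout, put
\[
\gamma=2/\sqrt3,\qquad\theta=\log_2\gamma\approx0.2075 .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every standard domain, every stochastic choice function $\rho$ and every integer $k\ge1$.
\begin{enumerate}
\item If $\rho$ is an RNUM of depth $k$, it satisfies the correlation bounds at level $k$.
\item If $\rho$ satisfies the correlation bounds at level $k+C(k-1)^{3/4}$, it is an RNUM of depth $k$.
\item If the domain is full, level $k+C(k-1)^{\theta}(\log_2k)^{3/2}$ suffices in \textup{(2)}.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof (sketch).} The complete argument is in Appendix \ref{app:main}. Part (1) is an averaging argument. For part (2), we repeatedly divide the population into two halves whose choice probabilities have one binary digit fewer, until only choice functions remain. We keep every subpopulation close to a best-fitting preference $P_0$, which keeps it far from all preferences that are far from $P_0$. Only $\exp(O(\sqrt\delta))$ preferences are near $P_0$, however large $N$ is. Random divisions control all of these with an error of order $(\delta\sqrt\delta)^{1/2}=\delta^{3/4}$. On the full domain, nearby preferences differ from $P_0$ only among its worst $\log_2\delta+O(1)$ alternatives, and there a vector balancing theorem does better than random division.

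\medskip

In particular, $\HH(\rho)/\D(\rho)\to1$ as $\D(\rho)\to\infty$, uniformly over standard domains. By Lemma \ref{lem:basic}, the largest possible \emph{average} index lies between $\HH(\rho)$ and $\D(\rho)$. Requiring every individual to be far from rational therefore costs asymptotically no more than requiring it on average.

\subsection{The size of the error term}

In Example \ref{ex:1} we have $\HH(\rho)=\D(\rho)=2$. However, the necessary condition is not sufficient in general, even for $k=2$ and for RUMs.

\begin{example}
Take the full domain on $\{t,x,y,z\}$. Rank $x,y,z$ uniformly at random. Independently, place $t$ first with probability $\frac{11}{12}$ and second otherwise. Then $t$ is passed over in $\frac13$ of a menu on average. If $P$ ranks $t$ first, then $K-1-\Cor^\rho_P=\frac13+\frac23+\frac12+\frac12=2$. If $P$ ranks another alternative first, the four menus containing it and $t$ already contribute $4\cdot\frac{35}{36}$. So $\D(\rho)=2$.

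In any representation, at least two thirds of the population choose $t$ whenever it is available. These individuals have index at most one. Indeed, if their binary choices among $x,y,z$ are transitive, discard the choice from $xyz$. If they are cyclic, discard the binary menu in which the alternative chosen from $xyz$ loses. So $\rho$ is not an RNUM of depth two.
\end{example}

Both exponents in Theorem \ref{thm:main} are the best possible.

\begin{theorem}\label{thm:sharp}
Let $C'>0$.
\begin{enumerate}
\item For each $\alpha\in(0,\frac34)$ there are a standard domain, an integer $k\ge1$ and a RUM that satisfies the correlation bounds at level $k+C'k^\alpha$ but is not an RNUM of depth $k$.
\item For each $\alpha\in(0,\theta)$ there are a full domain, an integer $k\ge1$ and a stochastic choice function that satisfies the correlation bounds at level $k+C'k^\alpha$ but is not an RNUM of depth $k$.
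\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\subsection{An exact version}

The error term disappears if choices among the lowest-ranked alternatives are not counted. Let $d_m(P,\rho)$ be the sum defining $d(P,\rho)$, restricted to menus that are not contained in the set of the $m$ worst alternatives of $P$.

\begin{proposition}\label{prop:exact}
Let the domain be standard and let $2\le m<N$. Let $k$ be a positive integer with $k\le m/2$ or, if the domain is full, with $k\le2^{m-2}$. The following are equivalent.
\begin{enumerate}
\item $d_m(P,\rho)\ge k$ for every $P$.
\item $\rho$ has a representation whose members satisfy $d_m(P,c)\ge k$ for every $P$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

Since $d_2(P,\rho)=K-1-\Cor_P^\rho$, the case $m=2$, $k=1$ is again the theorem of Caliari and Petri.

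\section{Irrational random utility models}

Restricted to RUMs, Theorem \ref{thm:main} says how far from rationality a population can be while passing any test that uses only aggregate shares, such as that of \citet{KS}. The following step in its proof gives explicit estimates.

\begin{proposition}\label{prop:uniform}
On any domain, every $\rho$ has a representation whose members satisfy
\[
|d(P,c)-d(P,\rho)|\le10N^{3/2}\gamma^N\quad\text{for every preference }P.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:full}.
\end{proof}

The full domain has $K=2^N-N-1$ menus, so there the error is $K^{\theta+o(1)}$. A fixed amount of disagreement about the best alternative is then enough to make everyone irrational on a fixed fraction of the menus, once $N$ is large.

\begin{corollary}
Let $\rho$ be a RUM on the full domain with $\rho(a,X)\le1-\eta$ for all $a$. Then $\HH(\rho)\ge\eta\,2^{N-2}-10N^{3/2}\gamma^N$.
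\end{corollary}

\begin{proof}
Fix $P$, with best alternative $a$. In a rational representation, a share of at least $\eta$ has some best alternative $b\ne a$. Each such individual departs from $c_P$ on the $2^{N-2}$ menus containing $a$ and $b$. Hence $d(P,\rho)\ge\eta2^{N-2}$, and Proposition \ref{prop:uniform} applies.
\end{proof}

\begin{corollary}
On the full domain, let $\rho(a,A)=u(a)/\sum_{b\in A}u(b)$, where $u>0$ and $u(a)\le\kappa u(b)$ for all $a,b$. Then $\rho$ has a representation in which no member agrees with any preference on more than
\[
\frac{\kappa\,2^{N+2}}{N+1}+10N^{3/2}\gamma^N
\]
menus. This is a fraction $O(\kappa/N)$ of all menus.
\end{corollary}

\begin{proof}
We have $\rho(a,A)\le\kappa/|A|\le2\kappa/(|A|+1)$ and $\sum_{A\subseteq X}1/(|A|+1)\le2^{N+1}/(N+1)$. So $K-d(P,\rho)\le\kappa2^{N+2}/(N+1)$ for every $P$. Apply Proposition \ref{prop:uniform}.
\end{proof}

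\section{An extension: arbitrary domains}

Theorem \ref{thm:main} needs some assumption on the domain. Suppose that only binary menus are observed. Divide the alternatives into $N/2$ pairs, rank the pairs in a fixed order, and order each pair by a coin toss. Then $\delta(\rho)=N/4$, yet every member of every representation is rational. For depth one, however, an exact characterization is available on every domain.

A \emph{cycle} is a list $(a_1,A_1),\dots,(a_q,A_q)$ with $q\ge2$, distinct alternatives, distinct menus in $\A$, and $a_i,a_{i+1}\in A_i$, where $a_{q+1}=a_1$. A \emph{cover} assigns a weight $w(a,A)\ge0$ to each $a\in A\in\A$ so that every cycle has total weight at least one. Let
\[
\nu(\rho)=\min_{w\text{ a cover}}\ \sum_{A\in\A}\sum_{a\in A}w(a,A)\rho(a,A).
\]
Call a binary menu $\{a,b\}$ \emph{free} for $P$ if $a$ is immediately above $b$ in $P$ and no other menu of $\A$ contains $b$ and has $P$-best element $a$. Let $\mathbb I(\rho)$ be the largest share of irrational members in a representation of $\rho$.

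\begin{theorem}\label{thm:any}
On any domain, $\mathbb I(\rho)=\min\{1,\nu(\rho)\}$. In particular, $\rho$ is an RNUM if and only if $\nu(\rho)\ge1$. Moreover:
\begin{enumerate}
\item $\nu(\rho)$ is the value of a linear program with $O\big((\sum_{A\in\A}|A|)^2\big)$ variables and constraints.
\item If $\A$ contains all binary menus, then
\[
\mathbb I(\rho)=\min\Big\{1,\ \min_{P,\mathcal F}\sum_{A\in\A\setminus\mathcal F}\big[1-\rho(c_P(A),A)\big]\Big\},
\]
where $\mathcal F$ ranges over families of pairwise disjoint menus that are free for $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:any}.
\end{proof}

On a standard domain only the worst pair is free, so part (2) reduces to the formula $\mathbb I(\rho)=\min\{1,\D(\rho)\}$ of Caliari and Petri. Part (2) also covers purely binary data, where every adjacent pair is free and their richness condition fails for $N\ge3$. On general domains, fractional weights cannot be avoided.

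\begin{example}
Let $A_i=\{a_i,b_1,b_2,b_3\}$ and $\rho(a_i,A_i)=\rho(b_i,A_i)=\frac12$ for $i=1,2,3$. A member of a representation is irrational exactly when she picks $b_i$ from $A_i$ for at least two values of $i$. Hence $\mathbb I(\rho)\le\frac34$. An unweighted bound takes a choice correspondence all of whose selections are rational, and bounds $\mathbb I(\rho)$ by the total probability of the excluded choices. Here any such correspondence excludes $b_i$ from $A_i$ for at least two values of $i$. That total is therefore at least one, and no unweighted bound detects that $\rho$ is not an RNUM.
\end{example}

\section{Concluding remarks}

On standard domains, the correlation bounds determine to leading order how irrational an entire population can be. Allowing individuals a few mistakes thus does little to protect the rational reading of heterogeneous aggregate data. The result is most informative for large $k$, and we have not optimized the constants. We do not know whether the exponent $\theta$ can be lowered for RUMs on the full domain.

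\appendix

\section{Auxiliary results}

\subsection{Results from the literature}

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. For a matrix $Z$, the hereditary discrepancy $\herdisc Z$ is the maximum, over sets $J$ of columns, of the least value of $\|Z\chi\|_\infty$ among vectors $\chi$ equal to $\pm1$ on $J$ and to zero elsewhere. The sum of the singular values of $Z$ is denoted $\|Z\|_*$.

\begin{enumerate}
\item[(F1)] \citep{Hoeffding} If $\sum_ia_i^2\le v$ with $v>0$, then $\Pr(|\sum_i\varepsilon_ia_i|>t)\le2e^{-t^2/(2v)}$ for $t>0$.
\item[(F2)] \citep{Bonami} A multilinear polynomial $f$ of degree at most $r$ in the $\varepsilon_i$ satisfies $\E f^4\le9^r(\E f^2)^2$. By H\"older's inequality, it follows that $\E|f|\ge3^{-r}(\E f^2)^{1/2}$.
\item[(F3)] \citep{Ban} Let $\mathcal K$ be a convex body of standard Gaussian measure at least $\frac12$. Any finite family of vectors of Euclidean norm at most one has a signed sum in $5\mathcal K$.
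\item[(F4)] (\citealp{MNT}, combined with the trace norm formula of \citealp{LSS}; see inequality (1) and Theorem 2.4 in the arXiv version of the former.) There is an absolute constant $C_0$ such that, if $Z$ has $s\ge2$ rows and $D_1,D_2$ are nonnegative diagonal matrices of trace one, then
\[
\herdisc Z\ge\frac{\|D_1^{1/2}ZD_2^{1/2}\|_*}{C_0\log s}.
\]
\end{enumerate}

\subsection{Distances between preferences}

Say that two preferences are \emph{$m$-equivalent} if they have the same best $N-m$ alternatives in the same order. Such preferences have the same set of $m$ worst alternatives, and they choose alike from every menu not contained in that set.

\begin{lemma}\label{lem:sep}
Let the domain be standard, and suppose that $P$ and $P'$ are not $m$-equivalent. Then $c_P$ and $c_{P'}$ differ on at least $m$ menus that are counted in both $d_m(P,\cdot)$ and $d_m(P',\cdot)$. On the full domain there are at least $2^{m-1}$ such menus.
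\end{lemma}

\begin{proof}
At the first position where they differ, let $P$ have $a$ and $P'$ have $b$. Let $S$ consist of the alternatives in that position or lower, so $|S|\ge m+1$. Every menu $A$ with $\{a,b\}\subseteq A\subseteq S$ qualifies. There are $2^{|S|-2}$ such sets, and $|S|-1$ of them are binary or ternary.
\end{proof}

\begin{lemma}\label{lem:count}
On a standard domain, for any preference $P_0$ and integer $M\ge1$, at most $e^{6\sqrt M}$ preferences $P$ satisfy $d(P,c_{P_0})\le2M$.
\end{lemma}

\begin{proof}
Label the alternatives $1,\dots,N$ from worst to best under $P_0$. Let $\ell_s=|\{t<s:tPs\}|\le s-1$. The sequence $(\ell_s)$ determines $P$, by inserting the alternatives one at a time. There are $\binom s2$ binary and ternary menus with $P_0$-best element $s$, and $P$ selects $s$ from $\binom{s-\ell_s}2$ of them. The difference is $\ell_s(2s-\ell_s-1)/2\ge s\ell_s/2$. Hence $\sum_ss\ell_s\le4M$. For any $\tau>0$, the number of such sequences is at most
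\[
e^{4M\tau}\prod_{s\ge1}\frac1{1-e^{-\tau s}}
=\exp\Big(4M\tau+\sum_{i\ge1}\frac1{i(e^{\tau i}-1)}\Big)
\le\exp\Big(4M\tau+\frac{\pi^2}{6\tau}\Big).
\]
Take $\tau=M^{-1/2}$.
\end{proof}

\subsection{Two ways to construct a representation}

The first is systematic sampling \citep{Madow}.

\begin{lemma}\label{lem:sys}
Let $P$ be a preference, let $\mathcal B\subseteq\A$, and put $x=\sum_{A\in\mathcal B}[1-\rho(c_P(A),A)]$. Then $\rho$ has a representation in which every member departs from $c_P$ on $\lfloor x\rfloor$ or $\lceil x\rceil$ menus of $\mathcal B$.
\end{lemma}

\begin{proof}
Partition $[0,x)$ into half-open intervals of lengths $1-\rho(c_P(A),A)$, one for each $A\in\mathcal B$. Draw $U$ uniformly from $[0,1)$. Depart from $c_P$ at $A$ exactly when its interval meets $U+\mathbb Z$, and in that case choose according to $\rho(\cdot,A)$ conditioned on departing. Each interval contains at most one point of $U+\mathbb Z$, and does so with probability equal to its length. There are $\lfloor x\rfloor$ or $\lceil x\rceil$ points in $[0,x)$. Outside $\mathcal B$, choose independently according to $\rho$.
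\end{proof}

The second is repeated halving. For an array $y$ indexed by the pairs $(a,A)$ with $a\in A\in\A$, write $\langle P,y\rangle=\sum_Ay(c_P(A),A)$. Thus $d(P,\rho)=K-\langle P,\rho\rangle$.

Call $\rho$ \emph{$j$-dyadic} if all its entries are multiples of $2^{-j}$. If $j\ge1$, each menu then has an even number of \emph{odd} entries, meaning entries for which $2^j\rho(a,A)$ is odd. Pair them within each menu. Each pair gives a \emph{transfer} $v=e_{a,A}-e_{b,A}$, where the $e_{a,A}$ are the unit arrays. A \emph{split} of $\rho$ is a sum $y=\sum\pm v$ over all these transfers, with any signs. For every split, $\rho+2^{-j}y$ and $\rho-2^{-j}y$ are $(j-1)$-dyadic stochastic choice functions with average $\rho$.

\begin{lemma}\label{lem:halve}
Fix a preference $P_0$, an integer $M\ge1$, a set $\mathcal N$ of preferences and numbers $t_j\ge0$. Let $\mathcal R=\{\rho:d(P_0,\rho)\le M\}$. Suppose that, for each $j\ge1$, every $j$-dyadic $\rho\in\mathcal R$ has a split $y$ with
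\[
\rho\pm2^{-j}y\in\mathcal R\qquad\text{and}\qquad|\langle P,y\rangle|\le t_j\quad\text{for all }P\in\mathcal N .
\]
Then every $\rho\in\mathcal R$ has a representation whose members lie in $\mathcal R$ and satisfy $|d(P,c)-d(P,\rho)|\le\sum_{j\ge1}2^{-j}t_j$ for all $P\in\mathcal N$.
\end{lemma}

\begin{proof}
For $j$-dyadic $\rho$, use induction on $j$; a $0$-dyadic $\rho$ is a choice function. For general $\rho\in\mathcal R$, round each entry with $a\ne c_{P_0}(A)$ down to a multiple of $2^{-j}$, and give the remainder to $c_{P_0}(A)$. This defines $j$-dyadic $\rho_j\in\mathcal R$ with $\rho_j\to\rho$. Along a subsequence, their representations $\mu_j$ converge to a representation $\mu$ of $\rho$. Each member of $\mu$ is a member of $\mu_j$ for all large $j$ in the subsequence, so the inequalities pass to the limit.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

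\subsection{Necessity}

If all members of $\mu$ have $h(c)\ge k$, Lemma \ref{lem:basic} gives $\D(\rho)\ge k$. This is part (1).

\subsection{Proof of Proposition \ref{prop:exact}}\label{app:exact}

Averaging shows that (2) implies (1). Conversely, the set of $\rho$ satisfying (1) is a polytope and the set satisfying (2) is convex. So it suffices to treat an extreme point $\rho$ of the polytope.

If none of the inequalities in (1) binds, $\rho$ is also an extreme point of the set of all stochastic choice functions. It is then a choice function and represents itself.

Otherwise $d_m(P,\rho)=k$ for some $P$. Lemma \ref{lem:sys} gives a representation whose members satisfy $d_m(P,c)=k$. If $P'$ is $m$-equivalent to $P$, then $d_m(P',c)=k$ too. If it is not, Lemma \ref{lem:sep} gives at least $2k$ menus, counted in both sums, on each of which $c$ departs from at least one of $c_P,c_{P'}$. Thus $d_m(P,c)+d_m(P',c)\ge2k$, and $d_m(P',c)\ge k$. \qed

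\subsection{Sufficiency on standard domains}

\begin{lemma}\label{lem:std}
On a standard domain, let $\delta=\delta(\rho)>0$ and $M=\lceil\delta\rceil$. Then $\HH(\rho)\ge\delta-20M^{3/4}$.
\end{lemma}

\begin{proof}
Choose $P_0$ with $d(P_0,\rho)=\delta$, and let $\mathcal N=\{P:d(P,c_{P_0})\le2M\}$. We verify the hypothesis of Lemma \ref{lem:halve} with $t_j=8\cdot2^{j/2}M^{3/4}$. Let $\rho'\in\mathcal R$ be $j$-dyadic.

\emph{Step 1: the number of transfers.} Each transfer uses an odd entry with $a\ne c_{P_0}(A)$, and different transfers use different entries. Each odd entry is at least $2^{-j}$, and the entries with $a\ne c_{P_0}(A)$ sum to at most $M$. So there are at most $2^jM$ transfers.

\emph{Step 2: staying in $\mathcal R$.} Orient the transfers so that $\langle P_0,v\rangle\in\{0,1\}$. Group those with value one in twos, and replace each group $v,v'$ by $v-v'$. Together with the ungrouped transfers, this gives arrays $w_1,\dots,w_q$ with $q\le2^jM$ and $|\langle P,w_i\rangle|\le2$ for every $P$. Every signed sum $y$ of the $w_i$ is a split.

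We have $\langle P_0,w_i\rangle=0$ for all $i$, with at most one exception, whose value is one. The exception occurs only if $2^jd(P_0,\rho')$ is odd. As $2^jM$ is even, in that case $d(P_0,\rho')\le M-2^{-j}$. Hence $\rho'\pm2^{-j}y\in\mathcal R$ for every choice of signs.

\emph{Step 3: the signs.} Choose the signs at random. By (F1) with $v=4\cdot2^jM$, each $P$ has $|\langle P,y\rangle|>t_j$ with probability at most $2e^{-8\sqrt M}$. By Lemma \ref{lem:count}, the probability that this happens for some $P\in\mathcal N$ is at most $2e^{-2\sqrt M}<1$. So a suitable split exists.

\emph{Step 4: conclusion.} We have $\sum_j2^{-j}t_j=8M^{3/4}/(\sqrt2-1)<20M^{3/4}$. Let $c$ be a member of the representation given by Lemma \ref{lem:halve}. For $P\in\mathcal N$,
\[
d(P,c)\ge d(P,\rho)-20M^{3/4}\ge\delta-20M^{3/4}.
\]
For $P\notin\mathcal N$, the triangle inequality gives $d(P,c)\ge d(P,c_{P_0})-d(P_0,c)>M\ge\delta$.
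\end{proof}

\subsection{Sufficiency on the full domain}\label{app:full}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Consider the unit vectors
\[
r_0=(1,0),\quad r_1=\big(\tfrac12,\tfrac{\sqrt3}2\big),\quad s_0=\big(\tfrac{\sqrt3}2,\tfrac12\big),\quad s_1=(0,1).
\]
Then $r_0\cdot s_1=0$, and the other three products $r_i\cdot s_j$ equal $1/\gamma$. For $S\subseteq X$, let $r_S=\bigotimes_{x\in X}r_{\mathbf 1\{x\in S\}}$, and define $s_S$ in the same way. These are unit vectors with $r_S\cdot s_A=\gamma^{-N}\mathbf 1\{A\subseteq S\}$.

Let $S_P(a)$ consist of $a$ and the alternatives below it in $P$. For $a\in A$, we have $c_P(A)=a$ exactly when $A\subseteq S_P(a)$. With $(f_a)_{a\in X}$ orthonormal, define a linear map $T$ and vectors $R_P$ by
\[
Te_{a,A}=f_a\otimes s_A,\qquad R_P=\gamma^N\sum_{a\in X}f_a\otimes r_{S_P(a)}.
\]
Then $\langle P,y\rangle=R_P\cdot Ty$ for every array $y$. Also $\|R_P\|=\sqrt N\gamma^N$, and $\|Tv\|=\sqrt2$ for every transfer $v$.

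The convex set
\[
\big\{\xi:|R_P\cdot\xi|\le\sqrt2\,N\|R_P\|\text{ for all }P\big\}
\]
has a complement of Gaussian measure at most $2\,N!\,e^{-N^2}\le2e^{-N}<\frac12$. Its intersection with a large ball is therefore a convex body of measure at least $\frac12$. Apply (F3) to the vectors $Tv/\sqrt2$. It follows that every $j$-dyadic stochastic choice function has a split $y$ with
\[
|\langle P,y\rangle|\le5\sqrt2\cdot\sqrt2N\cdot\sqrt N\gamma^N=10N^{3/2}\gamma^N\quad\text{for all }P.
\]
Now use Lemma \ref{lem:halve} with $\mathcal N$ the set of all preferences and $M=K$, so that $\mathcal R$ imposes no restriction.
\end{proof}

\begin{lemma}\label{lem:full}
On the full domain, let $\delta=\delta(\rho)>0$ and $M=\lceil\delta\rceil$. Then
\[
\HH(\rho)\ge\delta-1-10(8M)^\theta\big(\log_2(8M)\big)^{3/2}.
\]
\end{lemma}

\begin{proof}
Choose $P_0$ with $d(P_0,\rho)=\delta$, and let $m=\min\{N,\lceil\log_2M\rceil+2\}$. Then $m\ge2$ and $2^m\le8M$, so $\gamma^m\le(8M)^\theta$. Call a menu \emph{inner} if it is contained in the set $Y$ of the $m$ worst alternatives of $P_0$, and \emph{outer} otherwise.

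Represent $\rho$ on the inner menus by Proposition \ref{prop:uniform}, with $Y$ as the set of alternatives. Independently, represent it on the outer menus by Lemma \ref{lem:sys}, with the preference $P_0$. Let $c$ be a member of the resulting representation of $\rho$.

Suppose that $P$ is $m$-equivalent to $P_0$. The outer part of $d(P,c)$ is then at least that of $d(P,\rho)$ minus one, and the inner parts differ by at most $10m^{3/2}\gamma^m$. So $d(P,c)\ge\delta-1-10m^{3/2}\gamma^m$.

For any other $P$ we must have $m<N$, and hence $2^{m-1}\ge2M$. By Lemma \ref{lem:sep}, $c_P$ and $c_{P_0}$ differ on at least $2M$ outer menus. Since $c$ departs from $c_{P_0}$ on at most $M$ outer menus, $d(P,c)\ge M\ge\delta$.
\end{proof}

\subsection{Completing the proof}

For $k=1$, parts (2) and (3) follow from Proposition \ref{prop:exact} with $m=2$.

For $k\ge2$, let $\phi(k)$ be $(k-1)^{3/4}$ in part (2) and $(k-1)^\theta(\log_2k)^{3/2}$ in part (3), so that $\phi(k)\ge1$. Lemma \ref{lem:std}, respectively Lemma \ref{lem:full}, gives $\HH(\rho)\ge\delta-g(\delta)$. Here $g$ is nondecreasing, $g(\delta)/\delta\to0$, and $g(2k)/\phi(k)$ is bounded. Choose $C$ so that, in both cases, $g(\delta)\le\delta/2$ for $\delta\ge C$ and $g(2k)\le C\phi(k)$ for $k\ge2$.

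Suppose that $\D(\rho)\ge k+C\phi(k)$. By Lemma \ref{lem:basic}, the same holds for $\delta=\delta(\rho)$. If $\delta\ge2k$, then $\HH(\rho)\ge\delta/2\ge k$. If $\delta<2k$, then $\HH(\rho)\ge k+C\phi(k)-g(2k)\ge k$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

In both parts we take $k=\HH(\rho)+1$, so that $\rho$ is not an RNUM of depth $k$. By Lemma \ref{lem:basic}, $k\le\delta(\rho)+1$ and $\D(\rho)-k\ge\delta(\rho)-\HH(\rho)-\frac32$. It is therefore enough to find a sequence of examples with
\begin{equation}\label{eq:goal}
\frac{\delta(\rho)-\HH(\rho)}{(\delta(\rho)+1)^\alpha}\longrightarrow\infty .
\end{equation}

\subsection{Standard domains}

\noindent\emph{Idea of the proof.} The population agrees on a ranking of many small blocks and ranks each block at random. Within a block, any individual is fitted by some ranking noticeably better than by a random one. These gains add up across blocks.

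\medskip

\emph{Step 1: the RUM.} Fix $r\ge4$ with $3r/2>\alpha(2r+3)$, and let $b$ be a large integer. The set $X$ consists of $b^r$ blocks, each made of $r$ cells of $b$ alternatives. A \emph{transversal} is a subset of one block with one element in each of its cells. The domain consists of all binary menus, all ternary menus and all transversals.

Draw independent uniform $u_x\in[0,1]$ for $x\in X$; we ignore ties. The preference $P_u$ ranks the blocks in a fixed order and ranks each block by $u$. Let $\rho$ be the resulting RUM. Then $\rho(\cdot,A)$ is uniform on $A^*$, the intersection of $A$ with the highest block it meets. Each $P_u$ selects a most probable alternative from every menu, so
\[
\delta(\rho)=\sum_{A\in\A}\Big(1-\frac1{|A^*|}\Big).
\]
Only menus with $|A^*|\ge2$ contribute. There are $b^{2r}$ transversals and at most $b^r(rb)^2N=r^3b^{2r+3}$ other such menus. Hence $\delta(\rho)\le2r^3b^{2r+3}$.

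\emph{Step 2: reduction to one block.} Let $c$ be a member of any representation, so that $c(A)\in A^*$ for all $A$. For a block $Y$, let $F_Y(u)$ count the menus with $A^*\subseteq Y$ and $c(A)=c_{P_u}(A)$. It depends only on the coordinates of $u$ in $Y$, and $\sum_Y\E F_Y=K-\delta(\rho)$. Maximizing separately in each block gives $h(c)\le K-\sum_Y\max F_Y$. Therefore
\begin{equation}\label{eq:blocks}
\delta(\rho)-h(c)\ge\sum_Y(\max F_Y-\E F_Y)\ge\frac12\sum_Y\E|F_Y-\E F_Y| .
\end{equation}

\emph{Step 3: fluctuations in a block.} Fix $Y$ and take independent copies $u^0,u^1$ of $u$. For $\omega\in\{0,1\}^r$, let $u^\omega$ equal $u^{\omega_i}$ on the $i$th cell of $Y$. Put
\[
G=\sum_\omega(-1)^{\omega_1+\dots+\omega_r}F_Y(u^\omega).
\]
The signs sum to zero and each $u^\omega$ has the law of $u$ on $Y$, so $\E|G|\le2^r\E|F_Y-\E F_Y|$. A binary or ternary menu misses some cell, so its contribution to $G$ cancels. Thus $G=\sum_Ag_A$, summed over the $b^r$ transversals of $Y$, where
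\[
g_A=\sum_\omega(-1)^{\omega_1+\dots+\omega_r}\,\mathbf 1\{c(A)\text{ maximizes }u^\omega\text{ on }A\}.
\]

Exchanging $u_x^0$ and $u_x^1$ reverses the sign of $g_A$ if $x\in A$, and has no effect on it otherwise. Making such exchanges independently at random preserves the law of $(u^0,u^1)$. So $G$ has the same law as $\sum_Ag_A\prod_{x\in A}\varepsilon_x$, where the $\varepsilon_x$ are uniform signs independent of each other and of $(u^0,u^1)$. Conditioning on $(u^0,u^1)$ and using (F2) and the Cauchy--Schwarz inequality,
\[
\E|G|\ge3^{-r}\,\E\Big(\sum_Ag_A^2\Big)^{1/2}\ge3^{-r}b^{-r/2}\sum_A\E|g_A| .
\]

Let $a=c(A)$. With probability $16^{-r}$,
\[
u_a^1<\tfrac14<u_x^0<\tfrac12<u_a^0<\tfrac34<u_x^1\quad\text{for all }x\in A\setminus\{a\}.
\]
On this event only $\omega=0$ contributes, and $g_A=1$. Hence $\E|G|\ge48^{-r}b^{r/2}$.

\emph{Step 4: conclusion.} Summing over the $b^r$ blocks in \eqref{eq:blocks} gives
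\[
\delta(\rho)-\HH(\rho)\ge\tfrac12\,96^{-r}b^{3r/2}.
\]
Together with Step 1 and the choice of $r$, this proves \eqref{eq:goal} as $b\to\infty$. \qed

\subsection{The full domain}

\noindent\emph{Idea of the proof.} We build a choice function for which many preferences tie as the best fit. Perturbing it makes $\delta$ compute the norm in a discrepancy problem. If $\HH$ were always close to $\delta$, that problem would have solutions that are too good.

\medskip

Let $|V|=n\ge1$, and let $Z$ be the $2^n\times2^n$ matrix with $(Zx)_S=\sum_{A\subseteq S}x_A$ for $S\subseteq V$. Put $\Lambda=\herdisc Z$. The matrix $Z$ is the $n$th Kronecker power of $Z_1=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. For $D_1=\mathrm{diag}(\frac13,\frac23)$ and $D_2=\mathrm{diag}(\frac23,\frac13)$, the matrix $D_1^{1/2}Z_1D_2^{1/2}$ has squared Frobenius norm $\frac89$ and determinant $\frac29$. Its singular values thus sum to $(\frac89+\frac49)^{1/2}=\gamma$. Singular values multiply under Kronecker products, so (F4) gives
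\begin{equation}\label{eq:herdisc}
\Lambda\ge\frac{\gamma^n}{C_0\,n\log2}.
\end{equation}

\emph{Step 1: the base choice function.} Let $X$ be the disjoint union of $T=V\cup\{p,q\}$ and a set $W$, where $p,q$ are two new alternatives. The size of $W$ is the least integer with $2^{|W|-1}\ge2(n+2)^2$. Then $K\le32(n+2)^22^n$. For ease of counting we include singleton menus, which does not affect $d$.

For nonempty $E\subseteq T$, the \emph{fiber} of $E$ consists of the menus $E\cup B$ with $B\subseteq W$. Divide it into $2^{|W|-1}$ \emph{couples} $\{E\cup B,\,E\cup(W\setminus B)\}$. Assign exactly
\[
g_E=\lfloor2^{|W|-1}/|E|\rfloor\ge2|E|
\]
couples to each $a\in E$, making sure that the couple containing the menu $E$ is assigned. Fewer than $|E|$ couples remain. Let $c_0$ choose $a$ from both menus of each couple assigned to $a$, and some element of $W$ from each remaining menu. On subsets of $W$, let $c_0$ maximize a fixed order.

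\emph{Step 2: the perturbations.} For each $A\subseteq V$, fix two menus in the fiber of $A\cup\{p,q\}$, one where $c_0$ chooses $q$ and one where it chooses $p$. Given $x\in[-1,1]^{2^V}$, obtain $\rho_x$ from $c_0$ as follows. If $x_A>0$, move probability $x_A$ from $q$ to $p$ in the first menu. If $x_A<0$, move probability $|x_A|$ from $p$ to $q$ in the second. We claim that, for a constant $\delta_0$,
\begin{equation}\label{eq:norm}
\delta(\rho_x)=\delta_0-\|Zx\|_\infty\quad\text{for all }x.
\end{equation}

Call a preference \emph{regular} if it ranks $T$ above $W$ and ranks $W$ in the fixed order. A regular $P$ agrees with $c_0$ on exactly $2g_E$ menus of the fiber of $E$, and on all subsets of $W$. So $d(P,c_0)$ has the same value $\delta_0$ for all regular $P$. Let $S$ be the set of elements of $V$ below the better of $p$ and $q$. Then $d(P,\rho_x)$ equals $\delta_0-(Zx)_S$ if $pPq$, and $\delta_0+(Zx)_S$ otherwise. Every $S$ occurs with either sign, so the minimum over regular preferences is the right side of \eqref{eq:norm}.

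Now let $P$ be arbitrary, and let $P'$ be the regular preference with the same order on $T$. We compare their contributions to $\langle\cdot,\rho_x\rangle$. On subsets of $W$, the contribution of $P'$ is the largest possible. Consider the fiber of $E$, and let $a$ be the $P$-best element of $E$. If $a$ is above all of $W$, then $P$ and $P'$ choose alike on the fiber.

Otherwise some $z\in W$ is above $a$. On the fiber, $P$ chooses either $a$ or an element of $W$, and it does not choose $a$ when $z$ is present. Each couple has one menu containing $z$. So $P$ agrees with $c_0$ on at most $g_E+2(|E|-1)\le2g_E-2$ menus of the fiber, while $P'$ agrees on $2g_E$. The perturbation affects at most one menu of the fiber, so it changes each contribution by at most one. Hence $d(P',\rho_x)\le d(P,\rho_x)$, which proves \eqref{eq:norm}.

\emph{Step 3: partial sign vectors.} Let $\eta=1/(16n^2)$. Let $\Delta\ge0$ be the maximum of $\delta(\rho_x)-\HH(\rho_x)$ over $x\in\{0,\pm\eta\}^{2^V}$, and put $\beta=\eta\Lambda+\Delta$. We claim that, for every nonempty $J\subseteq2^V$, some $z\in\{0,\pm1\}^{2^V}$ is supported in $J$, has at least $\eta|J|$ nonzero entries, and satisfies $\|Zz\|_\infty\le\beta$.

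Take $\chi$ equal to $\pm1$ on $J$ and zero elsewhere, with $\|Z\chi\|_\infty\le\Lambda$. By \eqref{eq:norm}, $\rho_{\eta\chi}$ has a representation whose members have index at least $\delta_0-\beta$. Members make only choices of positive probability, so each is of the form $\rho_z$ with $z_A\in\{0,\chi_A\}$. By \eqref{eq:norm} again, each has $\|Zz\|_\infty\le\beta$. The average number of nonzero entries of $z$ is $\eta|J|$, and the claim follows.

\emph{Step 4: conclusion.} Start from any $J$ and apply the claim repeatedly to the coordinates not yet used. After $R=n/\eta$ rounds at most $(1-\eta)^R2^n<1$ coordinates remain. We obtain at most $R$ vectors $z^{(i)}$ whose supports partition $J$.

With independent random signs, $\sum_i\varepsilon_iz^{(i)}$ equals $\pm1$ on $J$ and zero elsewhere. By (F1), each coordinate of its image under $Z$ exceeds $2\beta\sqrt{Rn}=8n^2\beta$ in absolute value with probability at most $2e^{-2n}$. There are $2^n$ coordinates and $2^{n+1}e^{-2n}<1$, so for some signs none does. As $J$ was arbitrary,
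\[
\Lambda\le8n^2\beta=\tfrac12\Lambda+8n^2\Delta .
\]
By \eqref{eq:herdisc}, $\Delta$ is therefore at least a positive constant times $2^{\theta n}/n^3$. An $x$ attaining $\Delta$ has $\delta(\rho_x)\le32(n+2)^22^n$. Since $\alpha<\theta$, \eqref{eq:goal} holds as $n\to\infty$. \qed

\section{Proof of Theorem \ref{thm:any}}\label{app:any}

\subsection{The general formula}

A choice function is rational exactly when the relation ``$a$ is chosen from a menu containing $b\ne a$'' is acyclic. Hence it is irrational exactly when it \emph{contains} a cycle, in the sense that $c(A_i)=a_i$ for all $i$. For any cover $w$, an irrational $c$ thus satisfies $\sum_Aw(c(A),A)\ge1$. Averaging gives $\mathbb I(\rho)\le\nu(\rho)$.

Conversely, linear programming duality gives masses $\lambda_\Gamma\ge0$ on the cycles $\Gamma$, with total $\nu(\rho)$, such that $\sum_{\Gamma\ni(a,A)}\lambda_\Gamma\le\rho(a,A)$ for all $(a,A)$. Scale them down if necessary to have total $\min\{1,\nu(\rho)\}$. Prescribe the choices in $\Gamma$ for a share $\lambda_\Gamma$ of the population, and prescribe nothing for the rest.

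A cycle uses each menu at most once. So the share with no prescribed choice at $A$ equals the sum over $a\in A$ of the residuals $\rho(a,A)-\sum_{\Gamma\ni(a,A)}\lambda_\Gamma$. Let these individuals choose from $A$ in proportion to the residuals, independently across menus. The result represents $\rho$, and a share of at least $\min\{1,\nu(\rho)\}$ is irrational.

\subsection{The linear program}

Form a directed graph whose nodes are the menus and the alternatives occurring in them. For each $a\in A$, include an arc $a\to A$ of length $w(a,A)$ and an arc $A\to a$ of length zero. Our cycles are the simple directed cycles with at least four arcs. So $w\ge0$ is a cover exactly when, for each $(a,A)$, every path from $A$ to $a$ avoiding the arc $A\to a$ has length at least $1-w(a,A)$.

For a given $(a,A)$, this holds exactly when there is a function $\pi$ on the nodes with $\pi(A)=0$ and $\pi(a)\ge1-w(a,A)$, whose increase along each arc other than $A\to a$ is at most the length of that arc. Sufficiency follows by summing along a path. For necessity, let $\pi$ be the distance from $A$ without that arc, truncated at one. Introducing one such $\pi$ for each $(a,A)$ gives the program in part (1).

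\subsection{Domains containing all binary menus}

Exchanging $a$ and $b$ in a free pair changes $c_P$ on that menu only, and the same is true of simultaneous exchanges in disjoint free pairs. So every choice function that agrees with $c_P$ outside $\mathcal F$ is rational. An irrational individual must therefore depart from $c_P$ outside $\mathcal F$, which proves ``$\le$'' in part (2).

For the reverse inequality, assume $\nu=\nu(\rho)<1$ and let $w$ be an optimal cover. Put $s_A=\min_aw(a,A)$ and $s=\sum_As_A\le\nu$. Since a cycle uses each menu at most once, $(w(a,A)-s_A)/(1-s)$ is a cover. Its value is $(\nu-s)/(1-s)\le\nu$. We may thus assume that $w$ vanishes on some choice in every menu. The choice function formed by these choices contains no cycle, so it is some $c_P$.

Suppose that changing $c_P$ on a single menu $A$ gives a rational $c_{P'}$. All binary menus are observed, so $A$ is binary and $P,P'$ differ on that pair only. The pair is then adjacent in $P$, and it is free because no other choice changes. Consequently $w(a,A)\ge1$ whenever $A$ is not free and $a\ne c_P(A)$.

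For a free pair $A$, let $w_A$ be the weight of its worse element. Reversing two overlapping free pairs creates a cycle on three alternatives, so $w_A+w_{A'}\ge1$ for such pairs.

Call a free pair even or odd according to the position of its better element, and draw $U$ uniformly from $(0,1)$. Put an even pair in $\mathcal F$ if $w_A<U$, and an odd pair if $w_A<1-U$. Overlapping pairs have opposite parity and weights summing to at least one, so $\mathcal F$ is a disjoint family. Each free pair is left out with probability at most $w_A$. The expectation of $\sum_{A\notin\mathcal F}[1-\rho(c_P(A),A)]$ is therefore at most $\sum_{a,A}w(a,A)\rho(a,A)=\nu$. Some $\mathcal F$ does at least as well as this expectation, which proves ``$\ge$''. \qed

\end{document}
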